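# Lower Bounds for the Closest Non-Contractive Ultrametric

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of increasing given distances on $n$ species, by the least possible total amount, until they form an ultrametric. Di Summa, Pritchard and Sanità gave an $O(1+(\rho-1)^{-1})$-approximation, where $\rho$ is the least ratio between distinct input distances, and asked how much this can be improved.

We prove three lower bounds, all for metric inputs. First, the standard linear program has integrality gap $\Omega(\log\log n)$, $\Omega(\log\log\frac1{\rho-1})$ and $\Omega(\log k)$, where $k$ is the number of distinct distances. Second, using a recent preprint on Uniform Sparsest Cut, we show that a ratio of $\Omega(\log k/\log\log k)$ is NP-hard for every large fixed $k$. Third, unless NP has randomized subexponential-time algorithms, there is no $(\log\log n)^c$-approximation for some $c>0$. Both hardness results extend to tree metrics.

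Keywords: ultrametric, integrality gap, hardness of approximation, phylogenetic reconstruction

## 1. Introduction

An *ultrametric* on a finite set $V$ is a metric $u$ with $u_{ab}\le\max\{u_{ac},u_{cb}\}$ for all $a,b,c\in V$. For every threshold, being closer than the threshold is then an equivalence relation, so an ultrametric is a nested sequence of partitions.

The times at which living species diverged have this structure, but measured distances seldom do. When the measurements can only underestimate the truth, one looks for the nearest ultrametric lying above them [1, 2, 3]. If distances may move in both directions, the least total error can be approximated within a constant [5]. We quantify how much harder the one-sided problem is.

### 1.1. Problem description

The input is a positive integer $d_e$ for every pair $e\in\binom V2$. In Closest-Ultrametric$^+_{\geqslant}$, as it is called in [1], we seek an ultrametric $u\ge d$ minimizing $\sum_e(u_e-d_e)$. We denote the minimum by $\mathrm{OPT}(d)$.

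We write $n=|V|$, $k$ for the number of distinct values of $d$, and $\rho=\min\{d_e/d_f: d_e>d_f\}$. Logarithms are binary, and arguments of $\log\log$ are taken to be at least 4.

### 1.2. Our results and techniques

Di Summa, Pritchard and Sanità [1] obtain the ratio $O(1+(\rho-1)^{-1})$ from a layered linear program (LP). They ask whether a constant ratio is possible, even if only for metric $d$. We prove the following for metric inputs.

- The LP has integrality gap $\Omega(\log k)$, $\Omega(\log\log n)$ and $\Omega(\log\log\frac1{\rho-1})$ (Theorem 5). This is unconditional.
- For every large fixed $k$, it is NP-hard to approximate the problem within $\Omega(\log k/\log\log k)$ (Theorem 9). The proof uses a theorem on Uniform Sparsest Cut from the preprints [9, 10].
- If 3SAT has no randomized $2^{O(N^\varepsilon)}$-time algorithm for some $\varepsilon>0$, then for some $c>0$ neither $(\log\log n)^c$ nor $(\log\log\frac1{\rho-1})^c$ is an achievable ratio (Theorem 12). This does not use [9, 10].

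All three come from one construction. We read the layers of a hierarchy, from the largest distance to the smallest, as the rounds of a game. A cluster records the history of the game. Detaching a cluster from its ancestors is then a decision made without knowledge of later rounds, whose outcomes are its subclusters. We design a game with about $k$ rounds in which fractional decisions cost $O(1)$ and integral decisions cost $\Omega(\log k)$.

The game takes a set system as a parameter. If a small set contains many members of the system, then there is a cheap integral strategy as well. The hardness results follow by constructing systems in which such a set is hard to detect.

### 1.3. Related work

Ailon and Charikar [4] gave an $O(\log n\log\log n)$-approximation, with or without the condition $u\ge d$. Without it, Cohen-Addad et al. [5] obtained a constant ratio and a constant integrality gap, and An et al. [6] reduced the constant to 25.79. Theorem 5 shows that adding the constraints $u\ge d$ makes the gap unbounded.

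The published lower bounds that we know of for the non-contractive problem are constants. A single layer is the Cluster Deletion problem, which is APX-hard [7] and as hard to approximate as Vertex Cover [8].

Several of our tools are borrowed. Unfolding an online game into its tree of histories is a known source of doubly logarithmic bounds in graph coloring [11]. Gaps for set systems like ours were proved, with constant parameters, by Khot and Saket [13] assuming that NP has no subexponential algorithms, and by Manurangsi [14] under the Small Set Expansion Hypothesis. Section 4.1 uses the induction on coordinates of Talagrand [15] and Maurey [16]. Section 4.2 follows the plan of Khot's quasi-random PCP [12], with parameters that grow with the input.

## 2. LP formulation and a covering problem

Let $\delta_0<\dots<\delta_{k-1}$ be the values of $d$. The relaxation in [1] has variables $x^t_e\in[0,1]$ for $1\le t<k$, standing for $u_e\ge\delta_t$:

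$$\min\ \sum_e\sum_{t:\delta_t>d_e}(\delta_t-\delta_{t-1})x_e^t \tag{1}$$

$$x^t_e\ge x^{t+1}_e,\qquad x^t_{ab}+x^t_{bc}\ge x^t_{ac},\qquad x^t_e=1\ \text{ if } d_e\ge\delta_t. \tag{2}$$

Integral solutions encode ultrametrics $u\ge d$ of the same cost. Let $\mathrm{LP}(d)$ be the fractional optimum. We now define a covering problem that can be simulated by our problem, both integrally and fractionally.

A *schedule* is a complete binary tree of height $m\ge1$. Its $K=2^{m+1}-1$ nodes are called *steps* and are numbered $1,\dots,K$ in post-order. Let $\pi(j)$ be the parent of step $j$. Let $j^-$ be the left child of $j$ if $j$ is internal, and $j-1$ if $j$ is a leaf. Step $j$ *sees* step $i$ if $j^-<i\le j$. Thus a step sees itself and its right subtree.

**Observation 1.** *If $j\ge2$, then $j^-$ is a left child and $\pi(j^-)\ge j$. If $j^-<i<j$ and $i$ is a left child, then $\pi(i)<j$.*

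Indeed, a right child is followed immediately by its parent, so the step before a leaf is a left child. In the second statement, $i$ is a non-root node of the right subtree of $j$.

A *covering instance* consists of a schedule and the following data.

- A rooted tree $T$ whose nodes occupy the depths $1,\dots,2K$. Nodes at depth $2j-1$ are the *hubs* of step $j$, and nodes at depth $2j$ are its *outcomes*.
- A set of outcomes that are *for sale*. Those of step $j$ have a common positive integer price $c_j$.
- A set of *requests* $(t,a,b)$, where $t$ is a hub and $a,b$ are proper descendants of $t$ whose lowest common ancestor is $t$.

A node for sale *serves* $(t,a,b)$ if it lies on the path from $t$ to $a$ or from $t$ to $b$, and its step sees the step of $t$. A *cover* is a set of nodes for sale that serves every request. We assume that one exists. A *fractional cover* assigns values $y_v\ge0$ so that the nodes serving each request have total value at least 1. Let $\mathrm{cov}$ and $\mathrm{cov}^*$ be the least prices of a cover and of a fractional cover.

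**Lemma 2** (Encoding)**.** *Let $W=2K|T|\max_jc_j$. In time $W^{O(K)}$ one can construct a metric $d$ and a number $Z>0$ such that*

$$\tfrac14Z\,\mathrm{cov}\le \mathrm{OPT}(d)\le 8Z\,\mathrm{cov},\qquad \mathrm{LP}(d)\le 8Z\,\mathrm{cov}^*.$$

*Moreover $k\le 2K+1$, $n\le W^{4K+4}$, and $(\rho-1)^{-1}\le\max_e d_e\le n^5$.*

*Proof.* Give a node $v$ of step $j$ the mass

$$\nu_v=\begin{cases}W^{-4j}&\text{if $v$ is a hub,}\\ W^{-4j-2}&\text{if $v$ is an outcome not for sale,}\\ W^{-4j-3}&\text{if $v$ is for sale.}\end{cases}$$

Let $A=W^{4K+4}$ and $Z=A^2$. The point set $V$ is a disjoint union of *cores* $Q_v$, one for each node, with $|Q_v|=A\nu_v$. Let $C_v$ be the union of the cores of $v$ and its descendants. Since $W\ge|T|$, we have $|C_v|\le2|Q_v|$.

Give each depth a thickness:

$$w_{2j-1}=c_jW^{8j+3},\qquad w_{2j}=\begin{cases}W^{4j+4\pi(j)+7}&\text{if $j$ is a left child,}\\ W^{8j+8}&\text{otherwise.}\end{cases}$$

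In both cases $w_{2j}\ge W^{8j+8}$. For $0\le s\le 2K$ put $H_s=\sum_lw_l+\sum_{l>s}w_l$, so that $H_{s-1}-H_s=w_s$.

Consider a pair $e$ with points in $Q_a$ and $Q_b$, where possibly $a=b$. Let $t$ be the lowest common ancestor of $a$ and $b$, and let $s(e)$ be its depth. Set $d_e=H_{s(e)-1}$ if $(t,a,b)$ or $(t,b,a)$ is a request, and $d_e=H_{s(e)}$ otherwise.

All distances are within a factor 2 of each other, so $d$ is a metric. The size bounds follow from $W^{4K}\le n\le A$, from $H_0\le W^{8K+10}$, and from integrality.

If $p$ has depth $s$ and is equal to $v$ or an ancestor of $v$, define the *toll* $\tau(p,v)=w_s\nu_p\nu_v$. Adding exponents gives three facts.

(a) $\tau(v,v)\ge W$. If $v$ is not for sale and $p$ is its parent, then $\tau(p,v)\ge W$.

(b) Let $v$ be for sale in step $j$. If $p$ is its parent, then $\tau(p,v)=c_j$. If $p$ is the outcome of step $j^-$ above $v$, then $\tau(p,v)\ge W^{4(\pi(j^-)-j)+1}\ge W$.

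(c) Let $v$ be for sale in step $j$, and let $p$ be an ancestor in a step $i$ with $j^-<i<j$. Then $\tau(p,v)\le 1/(2K)$.

In (c), the toll is $c_iW^{4(i-j)}$ if $p$ is a hub. If $p$ is an outcome, it is at most $W^{4(i-j)+3}$ when $i$ is a right child, and at most $W^{4(\pi(i)-j)+2}$ when $i$ is a left child. Both (b) and (c) use Observation 1.

*Upper bounds.* The values of $d$ are $H_1,\dots,H_{2K}$ and possibly $H_0$. Index the layer with threshold $H_{s-1}$ by $s$, so that its coefficient in (1) is $w_s$. Given a fractional cover $y$, set $x^s_e=1$ if $s(e)<s$. Otherwise set

$$x^s_e=\min\Big\{1,\ \sum_v y_v\Big\},$$

where $v$ ranges over the nodes for sale with $|e\cap C_v|=1$ whose step $j$ satisfies $2j^-<s$.

Each layer is a truncated sum of pseudometrics, and the values increase as the threshold decreases. If $e$ belongs to a request and $s=s(e)$, then the sum includes every node serving that request, so $x^s_e=1$. Hence (2) holds.

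A pair charged in layer $s$ lies inside $C_p$ for a node $p$ of depth $s$. The set $C_v$ splits such pairs only if $p$ is a proper ancestor of $v$, and it then splits at most $4Z\nu_p\nu_v$ of them. By (b) and (c), a node $v$ of step $j$ contributes at most $4Z(c_j+1)y_v\le 8Zc_jy_v$ to (1). If $y$ is integral, so is $x$. This proves both upper bounds.

*Lower bound.* Let $u\ge d$ be an ultrametric. Since $\mathrm{cov}<W$, we may assume that $u$ costs less than $ZW/4$. Call two points *$s$-equivalent* if their $u$-distance is less than $H_{s-1}$. These equivalence relations become finer as $s$ grows. A pair with $d_e=H_s$ that is not $s$-equivalent costs at least $w_s$.

Let $v$ have depth $s$. Some $s$-class contains more than half of $Q_v$, since otherwise the pairs inside $Q_v$ would cost at least $Z\tau(v,v)/4$. Let $M_v\subseteq Q_v$ be this majority. Say that $v$ is *attached* to a proper ancestor $p$ of depth $s'$ if $M_v\cup M_p$ lies in one $s'$-class. If it is not attached, the pairs between $M_v$ and $M_p$ cost at least $Z\tau(p,v)/4$. In particular, a toll of at least $W$ forces attachment.

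Let $X$ be the set of non-root nodes that are not attached to their parents. By (a), all of them are for sale. By (b), $u$ costs at least $Z/4$ times the price of $X$. It remains to show that $X$ is a cover.

Suppose that $X$ does not serve $(t,a,b)$, where $t$ has step $i$ and depth $s$. Take a node $v\ne t$ on either path. If $v\notin X$, it is attached to its parent. If $v\in X$, its step $j$ satisfies $j^-\ge i$, and by (b) it is attached to an outcome of step $j^-$, which lies below $t$. Following attachments upward, we find that $M_a\cup M_b\cup M_t$ lies in one $s$-class. But the pairs between $M_a$ and $M_b$ have $d_e=H_{s-1}$, which contradicts $u\ge d$. □

## 3. An $\Omega(\log\log n)$ integrality gap

A *set system* $(U,\mathcal E)$ is a finite set $U$ with a family $\mathcal E$ of subsets, in which repetitions are allowed. The *density* of $F\subseteq U$ is $|F|/|U|$. For an integer $h\ge1$ and $0<\gamma\le1$, the system is *$(h,\gamma)$-spread* if every subfamily comprising at least a $1/(4h)$ fraction of $\mathcal E$ has a union of density at least $\gamma$.

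### 3.1. The construction

Given $(U,\mathcal E)$, $h$ and $\gamma$, take the schedule of height $m=\lceil16h/\gamma\rceil$. Assign weights $\omega_j$ to its steps. The root has weight 1, and every internal step passes $3/4$ of its weight to its left child and $1/4$ to its right child. The weights at each height sum to 1.

The root of $T$ is a hub of step 1, and $T$ grows as follows.

- A hub of an internal step has $2|U|$ children. For each $z\in U$, one child is *labelled* $z$ and is for sale. The other $|U|$ children are *blank* and are not for sale.
- A hub of a leaf step has one blank child, which is not for sale. For each tuple in $\mathcal E^h$, it also has a child for sale, called a *test*.
- Tests have no children. Every other outcome of a step $j<K$ has one child, a hub of step $j+1$.

For an internal step, $c_j$ is $\omega_j$ divided by the number of outcomes of step $j$. For a leaf step, $c_j$ is $h\omega_j$ divided by the number of tests of step $j$.

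Let $t$ be a hub of a leaf step $i$, let $b$ be its test for $(E_1,\dots,E_h)$, and let $a$ be an outcome of step $K$ below $t$. We make $(t,a,b)$ a request if there are internal steps $j_1<\dots<j_h$, all seeing $i$, such that for each $l$ the outcome of step $j_l$ on the path to $a$ has a label in $E_l$.

When applying Lemma 2, we multiply all prices by the common denominator $4^m(2|U|)^K|\mathcal E|^h$. This does not affect any ratio. The resulting metric satisfies

$$k<2^{m+2},\qquad \log n\le 2^{O(m)}\log(2|U||\mathcal E|). \tag{3}$$

**Lemma 3.** *We have $\mathrm{cov}^*\le m/(2h)$. If a set $F\subseteq U$ of density at most $\alpha$ contains at least a $\beta$ fraction of the members of $\mathcal E$, then $\mathrm{cov}\le m\alpha/2+he^{-\beta h}$.*

*Proof.* The labelled outcomes have total price $m/2$, and each request is served by at least $h$ of them. Giving each the value $1/h$ proves the first claim. For the second, buy all outcomes with labels in $F$, and all tests $(E_1,\dots,E_h)$ in which no $E_l$ is contained in $F$. □

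### 3.2. The price of an integral cover

**Proposition 4.** *If $(U,\mathcal E)$ is $(h,\gamma)$-spread, then $\mathrm{cov}\ge h/4$.*

*Proof.* Fix a cover $X$. Walk down $T$, choosing a uniformly random outcome at each internal step and the blank outcome at each leaf step. For internal $j$, let $b_j$ indicate that the chosen outcome is in $X$. For a leaf $i$, let $G_i\subseteq\mathcal E^h$ consist of the tests at the visited hub that are not in $X$. The price of $X$ is

$$\sum_{j\text{ internal}}\omega_j\,\mathbb E\,b_j\ +\ h\sum_{i\text{ leaf}}\omega_i\,\mathbb E\Big(1-\frac{|G_i|}{|\mathcal E|^h}\Big). \tag{4}$$

For $0\le r\le h$, call $(E_1,\dots,E_r)$ *good for $i$* if at least a $\frac12-\frac r{4h}$ fraction of its extensions to $h$-tuples lie in $G_i$. By averaging, a good tuple with $r<h$ stays good for at least a $1/(4h)$ fraction of the choices of $E_{r+1}$. The union of these choices therefore has density at least $\gamma$.

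A *thread of length $r$ at step $j$* consists of a leaf $i$ in the subtree of the schedule rooted at $j$, together with a tuple $(E_1,\dots,E_r)$ that is good for $i$, such that:

- there are internal steps $j_1<\dots<j_r\le j$ that see $i$ and whose chosen outcomes have labels in $E_1,\dots,E_r$, respectively;
- $b_g=0$ for every internal step $g\le j$ that sees $i$.

Let $\varphi_j$ be the greatest length of a thread at $j$, or $-1$ if there is none. It depends only on the walk through step $j$. We always have $\varphi_j\le h-1$. Otherwise, continuing the walk with blank outcomes would produce a request that $X$ does not serve. Let $\chi_j$ indicate that $\varphi_j\ge0$.

Let $j$ be internal, with left child $L$ and right child $R$, and condition on the walk before its outcome is chosen. A thread at $L$ is always a thread at $j$, because no step in $(L,j]$ sees its leaf. A thread at $R$ is a thread at $j$ whenever $b_j=0$, and in particular when the outcome is blank. Since a blank has probability $1/2$,

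$$\mathbb E\,\varphi_j\ge\tfrac12\varphi_L+\tfrac12\max\{\varphi_L,\varphi_R\}=\tfrac34\varphi_L+\tfrac14\varphi_R+\tfrac14|\varphi_L-\varphi_R|. \tag{5}$$

In the same way,

$$\mathbb E\,\chi_j\ge\tfrac34\chi_L+\tfrac14\chi_R. \tag{6}$$

Inequality (5) gains at least $1/4$ unless $\varphi_L=\varphi_R$. Suppose that both equal $r\ge0$, and fix a thread of length $r$ at $R$. With probability at least $\gamma/2$, the outcome has a label in some $E_{r+1}$ that keeps this thread's tuple good. In that event, either $b_j=1$ or the thread grows. Since $\varphi_j\ge\varphi_L=r$ always holds, we get $\mathbb E(\varphi_j+b_j)\ge r+\gamma/2$. So in all cases

$$\mathbb E(\varphi_j+b_j)\ge\tfrac34\varphi_L+\tfrac14\varphi_R+\tfrac\gamma4\big(\tfrac34\chi_L+\tfrac14\chi_R\big). \tag{7}$$

Now remove the conditioning. Let $\Phi_s$, $A_s$ and $B_s$ be the sums of $\omega_j\mathbb E\varphi_j$, $\omega_j\mathbb E\chi_j$ and $\omega_j\mathbb Eb_j$ over the steps of height $s$. By the choice of weights, (6) gives $A_s\ge A_0$, and then (7) gives

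$$\Phi_s+B_s\ge\Phi_{s-1}+\gamma A_0/4\qquad(1\le s\le m).$$

Since $\Phi_0\ge-1$ and $\Phi_m\le h-1$, the first sum in (4) is at least $m\gamma A_0/4-h\ge 4hA_0-h$. This is at least $h$ if $A_0\ge1/2$.

A leaf has $\chi_i=0$ exactly when more than half of the tests at its hub are in $X$. So the second term of (4) is at least $h(1-A_0)/2$. This is at least $h/4$ if $A_0\le1/2$. □

### 3.3. Integrality gap lower bound

**Theorem 5.** *For every integer $h\ge1$ there is a metric $d$ with $\mathrm{OPT}(d)/\mathrm{LP}(d)\ge h/1024$, for which $k\le2^{O(h)}$ and both $n$ and $(\rho-1)^{-1}$ are at most $2^{2^{O(h)}}$. Hence the integrality gap of (1)–(2) is $\Omega(\log k)$, $\Omega(\log\log n)$ and $\Omega(\log\log\frac1{\rho-1})$.*

*Proof.* Let $U$ have one element and let $\mathcal E=\{U\}$. This system is $(h,1)$-spread, and $m=16h$. Thus $\mathrm{cov}^*\le8$ and $\mathrm{cov}\ge h/4$. Apply Lemma 2 and (3). □

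## 4. Inapproximability

In view of Lemma 3 and Proposition 4, it suffices to make spread systems hard to distinguish from systems in which a small set contains many members.

### 4.1. NP-hardness for a fixed number of distances

We use OpenAI's theorem on Uniform Sparsest Cut [9], in the form given by Bonnet [10, Lemma 3]. Here $\mu_0$ is the uniform measure on vertices, and $w(\partial S)$ is the weight of the cut defined by $S$.

**Theorem 6** ([9, 10])**.** *For each fixed integer $H\ge1$, there is a polynomial-time reduction from 3SAT to graphs with non-negative rational edge weights, whose total weight is bounded in terms of $H$ alone, with the following properties.*

- *If the formula is satisfiable, some $S$ has $w(\partial S)\le1$ and $\frac1{40000}\le\mu_0(S)\le1-\frac1{40000}$.*
- *Otherwise, $w(\partial S)\ge H\mu_0(S)(1-\mu_0(S))$ for every $S$.*

Take $H\ge2$ and let $J$ be the vertex set. Round the weights up to multiples of $|J|^{-2}$, which changes the bound 1 to at most 2. Add loops so that the total weight is a positive integer $B$ depending only on $H$. Let $\mu_1$ be the law of a random endpoint of an edge chosen in proportion to its weight.

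Put $\zeta=1/(2HB)$. Draw a pair of vertices as follows, and list it in random order as $(a,b)$.

- With probability $1/(2H)$, take the endpoints of an edge chosen in proportion to its weight.
- With probability $\zeta$, take independent samples from $\mu_0$ and $\mu_1$.
- Otherwise, take two copies of one sample from $\mu_0$.

The common law $\mu$ of $a$ and $b$ satisfies $\mu_0/2\le\mu\le\mu_0+\mu_1/H$. Let $\mathrm{cut}(S)$ be the probability that $S$ separates $a$ from $b$.

In the satisfiable case, some $S$ has $\mathrm{cut}(S)\le3\zeta$, and both $S$ and its complement have $\mu$-measure at least $1/80000$. In the unsatisfiable case, every $S$ with $\mu_0(S)\le1/2$ has

$$\mathrm{cut}(S)\ge\zeta\big(H\mu_0(S)+\mu_1(S)\big)/2\ge\mu(S)/(4B).$$

Passing to the complement if necessary, we obtain

$$\mathrm{cut}(S)\ge\mu(S)(1-\mu(S))/(4B)\quad\text{for all }S. \tag{8}$$

A *random box* in $J^R$ is the product $\prod_{i=1}^R\{a_i,b_i\}$ of $R$ independent such pairs. For $A\subseteq J^R$, let $D_A$ be the least Hamming distance between a point of the box and a point of $A$.

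**Lemma 7.** *Assume (8), and let $\theta=1/(8B)$. Then $\mathbb E(1+\theta)^{D_A}\le1/\mu^R(A)$ for every nonempty $A\subseteq J^R$.*

*Proof.* We first show that if $f:J\to(0,\infty)$ has $\max f\le(1+\theta)\min f$, then

$$\mathbb E\,\frac1{\max\{f(a),f(b)\}}\le\frac1{\mathbb E_\mu f}. \tag{9}$$

Scale $f$ to take values in $[1,1+\theta]$, and put $g=1/f$. Let $M=\mathbb E|g(x)-g(x')|$ for independent $x,x'\sim\mu$. Integrating (8) over the level sets of $g$ gives $\mathbb E|g(a)-g(b)|\ge M/(8B)$. Thus the left side of (9) is at most $\mathbb Eg-\theta M/2$. On the other hand,

$$\mathbb Ef\,\mathbb Eg-1=\tfrac12\,\mathbb E\big[(f(x)-f(x'))(g(x')-g(x))\big]\le\theta M/2.$$

Since $\mathbb Ef\ge1$, these two bounds imply (9).

Now use induction on $R$, the case $R=0$ being trivial. Let $A_x\subseteq J^{R-1}$ be the section of $A$ with last coordinate $x$, and let $A_*=\bigcup_xA_x$. With $D_\varnothing=\infty$, we have

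$$D_A\le\min\{D_{A_{a_R}},\ D_{A_{b_R}},\ 1+D_{A_*}\}.$$

Put $f(x)=\max\{\mu^{R-1}(A_x),\ \mu^{R-1}(A_*)/(1+\theta)\}$. By induction, the expectation of $(1+\theta)^{D_A}$ given the last pair is at most $1/\max\{f(a_R),f(b_R)\}$. Inequality (9) applies to $f$, and $\mathbb E_\mu f\ge\mu^R(A)$. □

**Proposition 8.** *For every fixed $h\ge1$ and $0<\alpha<1/2$, it is NP-hard to distinguish set systems in which a set of density at most $2\alpha$ contains at least an $\alpha/2$ fraction of the members, from set systems in which every set of density at most $1/2$ contains less than a $1/(4h)$ fraction. The latter are $(h,1/2)$-spread.*

*Proof.* Let $H$ be a large constant, $R=HB^2$ and $L=8B(h+3)$. Take $U=J^R$ with the measure $\mu^R$. A random member of $\mathcal E$ is the set of points within Hamming distance $L$ of a random box. All probabilities have a common denominator of polynomial magnitude, so we can make both measures uniform by duplicating elements and members.

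Suppose that the formula is unsatisfiable and $\mu^R(F)\le1/2$. A member lies in $F$ only if $D_{U\setminus F}>L$. By Lemma 7, this has probability at most $2(1+\theta)^{-L}\le2^{-h-2}<1/(4h)$.

Suppose that the formula is satisfiable, with $S$ as above. Let $X(x)$ count the coordinates of $x$ that lie in $S$. Under $\mu^R$ this is a binomial variable with standard deviation $\sigma=\Theta(B\sqrt H)$. Let $z$ be the number exceeded by a standard Gaussian with probability $\alpha$, and put $F=\{x:X(x)\ge\mathbb EX+z\sigma\}$.

If $S$ separates $Y$ of the pairs of the box, then every point of the corresponding member has $X\ge X(a_1,\dots,a_R)-Y-L$. We have $\mathbb EY\le3\zeta R\le2B$, so $\mathbb E(Y+L)/\sigma=O(h/\sqrt H)$. By the Berry–Esseen theorem and Markov's inequality, both $\mu^R(F)$ and the probability that a member lies in $F$ tend to $\alpha$ as $H\to\infty$, uniformly over formulas. □

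**Theorem 9.** *There is a constant $c>0$ such that, for every sufficiently large fixed $k$, it is NP-hard to approximate* Closest-Ultrametric$^+_{\geqslant}$ *within $c\log k/\log\log k$ on metrics with at most $k$ distinct distances.*

*Proof.* Apply Proposition 8 with $h=\lfloor(\log k-2)/32\rfloor$ and $\alpha=2(\ln h)/h$, and then the construction of Section 3.1 with $\gamma=1/2$. Thus $m=32h$. For satisfiable formulas, Lemma 3 gives $\mathrm{cov}\le64\ln h+1$. For unsatisfiable ones, Proposition 4 gives $\mathrm{cov}\ge h/4$. Lemma 2 preserves this gap up to a factor 32. By (3), the metric has polynomial size and at most $k$ distinct distances. □

### 4.2. A ratio that grows with $n$

Theorem 6 concerns fixed $H$, so it gives no explicit rate in terms of $n$. For such a rate we use an algebraic set system, based on two known results.

*Minimum distance* [17]. Given a binary linear code and an integer $w$, it is NP-hard to distinguish minimum distance at most $w$ from minimum distance at least $2w$.

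*Low-degree test* ([19, Theorem 1.5], sharpening [18]). There is an absolute constant $\tau>0$ with the following property. Let $\mathbb F$ be a finite field and $\delta>2(\Delta/|\mathbb F|)^\tau$. Suppose that, on a random line, the best agreement of $g:\mathbb F^r\to\mathbb F$ with a univariate polynomial of degree at most $\Delta$ has expectation at least $\delta$. Then $g$ agrees with a polynomial of degree at most $\Delta$ on at least a $\delta/2$ fraction of $\mathbb F^r$.

Fix $0<\varepsilon<1/2$. Throughout this subsection, the formula has sufficiently large size $N$, the number $q$ is a power of two with $64\le q\le\log N$, and $|\mathbb F|=2^{\lceil\log^2N\rceil}$. We call quantities of order $N^{O(1)}/|\mathbb F|$ *negligible*. A *check* is a system of homogeneous linear equations in the values of a function at five specified points of $\mathbb F^r$.

**Lemma 10.** *Fix an integer $\kappa\ge1$ and let $\zeta=q^{-2^\kappa/4}$. There are $\Delta=O(\kappa/\varepsilon)$, $r=O(N^{\varepsilon/2})$ and a randomized reduction that lists checks in time $|\mathbb F|^{O(r)}$, such that the following holds with probability at least $0.9$.*

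- *If the formula is satisfiable, some nonzero polynomial of degree at most $\Delta$ passes at least a $q^{-1/2}$ fraction of the checks.*
- *Otherwise, every nonzero polynomial of degree at most $\Delta$ passes at most a $3\zeta$ fraction.*

*Proof.* Take the $\kappa$th tensor power of a hard code. After renaming $w$, its distance is at most $w$ or at least $2^\kappa w$. Put $s=\lceil N^{\varepsilon/2}\rceil$, and choose a constant $D=O(\kappa/\varepsilon)$ such that $s^D$ exceeds both the length and $2^\kappa w$. Take a direct sum with repetition codes of length $2^\kappa w$ to make the dimension exactly $s^D$. The length is now some $N_1\le2s^{2D}$. Extend scalars to $\mathbb F$, which preserves the distance. Write $c(M)$ for the codeword of a message $M$.

Form $\lceil10N_1/\zeta\rceil$ independent random sets $G$ of coordinates. Each includes every coordinate independently with probability $p$, where $q^{-1/3}\le(1-p)^w\le q^{-1/4}$. By Chernoff's bound and a union bound over the $2^{N_1}$ possible supports, the following holds with probability at least $0.9$. In the satisfiable case, at least a $q^{-1/2}$ fraction of the sets miss the support of a fixed lightest nonzero codeword. In the unsatisfiable case, the support of each nonzero codeword is missed by at most a $2\zeta$ fraction.

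For each $G$ and each of $\lceil N_1/\zeta\rceil$ fixed distinct elements $\theta\in\mathbb F$, take the linear form $M\mapsto\sum_{i\in G}\theta^ic_i(M)$. There are fewer than $s^{5D}$ forms. In the satisfiable case, at least a $q^{-1/2}$ fraction of them vanish at some common $M\ne0$. In the unsatisfiable case, at most a $3\zeta$ fraction vanish at any $M\ne0$.

Fix $S\subseteq\mathbb F$ of size $s$. Index the entries of $M$ by $S^D$ and the forms by a proper subset $I$ of $S^{5D}$, and pick $j_0\in S^{5D}\setminus I$. Interpolate a polynomial $\Psi(\xi,\eta)$ with individual degrees less than $s$ such that, for $i\in S^D$ and $j\in I$, the value $\Psi(i,j)$ is the coefficient of $M_i$ in form $j$, and $\Psi(i,j_0)=1$. Then $\Psi(\xi,j_0)=1$ identically.

Consider the polynomials $T(\xi,\eta)$ of degree at most $\deg_{\xi_l}\Psi+s-1$ in each $\xi_l$, and less than $s$ in each $\eta_l$. They have $\Delta=6D$ variables. For each variable, replace its allowed powers, including the zeroth, by a block of new variables. This identifies the polynomials $T$ with the forms $P$ on $\mathbb F^r$ that are linear in each of the $\Delta$ blocks, where $r\le2s\Delta$. Each value $T(\xi,\eta)$ is the value of $P$ at an explicit point. So is $\sum_{i\in S^D}T(i,j)$: substitute power sums over $S$ in the first $D$ blocks.

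A check, for uniformly random $\alpha,x,\xi,\eta$ and $j\in I$, consists of

$$P(\alpha_1x_1,\dots,\alpha_\Delta x_\Delta)=\alpha_1\cdots\alpha_\Delta P(x),\qquad T(\xi,\eta)=\Psi(\xi,\eta)T(\xi,j_0),\qquad\sum_{i\in S^D}T(i,j)=0.$$

Here the $x_l$ are the blocks of $x$, and the expressions in $T$ stand for the corresponding values of $P$. Five values are used in total.

In the satisfiable case, let $\widehat M$ interpolate $M$ with individual degrees less than $s$, and take $T=\Psi\widehat M$. The first two equations always hold, and the third says that form $j$ vanishes at $M$.

In the unsatisfiable case, let $P\ne0$ have degree at most $\Delta$. By the Schwartz–Zippel lemma, $P$ passes with negligible probability unless the first two equations are polynomial identities. If the first is an identity, then $P$ is linear in each block, so it corresponds to some $T\ne0$. If the second is too, then $T=\Psi\widehat M$ with $\widehat M=T(\cdot,j_0)\ne0$. The degree bounds force $\widehat M$ to have individual degrees less than $s$, so its restriction to $S^D$ is nonzero. The third equation then holds with probability at most $3\zeta$. □

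**Proposition 11.** *There are an integer $\ell\ge3$, depending only on $\varepsilon$, and a randomized reduction that produces a set system in time $2^{O(N^\varepsilon)}$, such that the following holds with probability at least $0.9$.*

- *If the formula is satisfiable, a set of density at most $2/q$ contains at least a $q^{-\ell+1/2}$ fraction of the members.*
- *Otherwise, for every $\gamma\ge1/q$, each set of density at most $\gamma$ contains at most a $2(2\gamma)^\ell$ fraction.*

*Proof.* Use Lemma 10, and put $b=(\Delta+1)^7$ and $\ell=2b+1$. Since $\ell$ is polynomially bounded in $\kappa/\varepsilon$, we can choose $\kappa$ so that $\zeta\le q^{-6\ell-1}$.

Let $U=\mathbb F^r\times\mathbb F$. A random member of $\mathcal E$ is generated as follows.

1. Choose a check, and two uniform vectors of $\mathbb F^r$. Let $\Gamma:\mathbb F^7\to\mathbb F^r$ be the linear map sending the unit vectors to the five points of the check and to these two vectors.
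2. Let $\mathcal L$ be the space of polynomials of degree at most $\Delta$ on $\mathbb F^7$ whose values at the first five unit vectors satisfy the equations of the check. Note that $\dim\mathcal L\le b$.
3. Choose $v_1,\dots,v_\ell\in\mathbb F^7$ uniformly and independently. Choose $\lambda$ uniformly from
$$\Lambda=\Big\{\lambda\in\mathbb F^\ell:\ \sum_i\lambda_iQ(v_i)=0\text{ for all }Q\in\mathcal L\Big\}.$$
4. Output $\{(\Gamma v_i,\lambda_i):1\le i\le\ell\}$.

We obtain $\lambda$ by projecting a uniform vector of $\mathbb F^\ell$ linearly onto $\Lambda$. Listing all random choices then gives a family of size $|\mathbb F|^{O(r)}\le2^{O(N^\varepsilon)}$. Below, $\mathbb E_\Gamma$ averages over all the choices in step 1. Because of the two uniform vectors:

(∗) for independent uniform $v,v'\in\mathbb F^7$, the pair $(\Gamma v,\Gamma v')$ is uniform up to negligible statistical distance.

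*Satisfiable case.* Let $P$ be the polynomial given by Lemma 10. Fix an $\mathbb F_2$-linear surjection $\psi:\mathbb F\to\mathbb F_2^{\log q}$, and let $F=\{(x,\lambda):\psi(\lambda P(x))=0\}$. Its density is at most $1/q+\Delta/|\mathbb F|\le2/q$.

If $P$ passes the check, then $P\circ\Gamma\in\mathcal L$. The $\mathbb F_2$-linear map $\lambda\mapsto(\psi(\lambda_iP(\Gamma v_i)))_i$ then sends $\Lambda$ into the $q^{\ell-1}$ tuples with sum zero. So it vanishes with probability at least $q^{-(\ell-1)}$. Multiplying by $q^{-1/2}$ gives the claim.

*Unsatisfiable case.* Let $F$ have density at most $\gamma$. Let $f_x(\lambda)$ indicate that $(x,\lambda)\in F$, and expand

$$f_x(\lambda)=\sum_{a\in\mathbb F}\hat f_x(a)(-1)^{\mathrm{Tr}(a\lambda)},\qquad\sum_a\hat f_x(a)^2\le1.$$

The annihilator of $\Lambda$ is $\{(Q(v_i))_i:Q\in\mathcal L\}$. Except with negligible probability, evaluation at $v_1,\dots,v_b$ is injective on $\mathcal L$, and so is evaluation at $v_{b+1},\dots,v_{2b}$. Indeed, each new point shrinks a nonzero kernel with probability at least $1-\Delta/|\mathbb F|$. When both are injective, the probability over $\lambda$ that the member lies in $F$ is

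$$\sum_{Q\in\mathcal L}\prod_{i=1}^\ell\hat f_{\Gamma v_i}(Q(v_i)).$$

The Cauchy–Schwarz inequality, applied to the two groups of $b$ points, gives $\sum_Q\prod_{i\le2b}|\hat f_{\Gamma v_i}(Q(v_i))|\le1$. Separate the term $Q=0$, and average the other terms over $v_\ell$ first. Up to a negligible error, the fraction of members inside $F$ is at most

$$\mathbb E_\Gamma\big(\mathbb E_v\hat f_{\Gamma v}(0)\big)^\ell+\mathbb E_\Gamma\max_{0\ne Q\in\mathcal L}\mathbb E_v\big|\hat f_{\Gamma v}(Q(v))\big|. \tag{10}$$

By (∗), the mean squared deviation of $\mathbb E_v\hat f_{\Gamma v}(0)$ from the density of $F$ is negligible. So the first term of (10) is at most $(2\gamma)^\ell$ plus a negligible amount.

For the second term, put $\delta=q^{-3\ell}$. We claim that every function $g:\mathbb F^r\to\mathbb F$ satisfies

$$\mathbb E_\Gamma\max_{0\ne Q\in\mathcal L}\Pr_v[g(\Gamma v)=Q(v)]\le3\delta. \tag{11}$$

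List the polynomials of degree at most $\Delta$ that agree with $g$ on at least a $\delta/4$ fraction of the points. Their pairwise agreements are negligible, so by inclusion–exclusion there are at most $8/\delta$ of them. Call $x$ *explained* if a listed polynomial agrees with $g$ at $x$.

Define $g'(x)$ to be the $(\Delta+1)$th power of the first coordinate of $x$ at explained points, and $g(x)$ elsewhere. No polynomial of degree at most $\Delta$ has agreement $\delta/2$ or more with $g'$. By the low-degree test, the expected best agreement of $g'$ on a line is less than $\delta$.

The agreement of any $Q$ with $g'\circ\Gamma$ is at most the average, over $v$ and $v'$, of the best agreement of $g'$ on the line $t\mapsto\Gamma v+t\Gamma v'$. This bound does not depend on $Q$. By (∗), unexplained points therefore contribute at most $\delta$ to (11), up to a negligible error.

Explained points contribute a negligible amount unless $Q=P\circ\Gamma$ for a listed $P$. In that case $P$ is nonzero and passes the check. The probability that some nonzero listed polynomial passes is at most $24\zeta/\delta\le\delta$. This proves (11).

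For each $x$, at most $q^{2\ell}$ elements $a$ have $|\hat f_x(a)|\ge q^{-\ell}$. Choose $q^{2\ell}$ functions $g$ whose values at each $x$ include all these elements. By (11), the second term of (10) is at most $q^{-\ell}+3\delta q^{2\ell}=4q^{-\ell}$. The total is at most $(2\gamma)^\ell+5q^{-\ell}\le2(2\gamma)^\ell$. □

**Theorem 12.** *Suppose that, for some $\varepsilon_0>0$, 3SAT has no bounded-error randomized algorithm running in time $2^{O(N^{\varepsilon_0})}$. Then there is a constant $c>0$ such that no polynomial-time algorithm approximates* Closest-Ultrametric$^+_{\geqslant}$ *within $O((\log\log n)^c)$, or within $O((\log\log\frac1{\rho-1})^c)$, even on metrics.*

*Proof.* Assume $\varepsilon_0<1$, and apply Proposition 11 with $\varepsilon=\varepsilon_0/2$. Let $q$ be the largest power of two with $q^{\ell+1}\le\sqrt{\log N}$. Apply the construction of Section 3.1 with

$$h=\lceil q^{\ell-1/4}\rceil,\qquad\gamma=\tfrac18q^{-1+1/(4\ell)}.$$

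For large $N$ we have $\gamma\ge1/q$ and $2(2\gamma)^\ell<1/(4h)$. So an unsatisfiable formula yields an $(h,\gamma)$-spread system, and $\mathrm{cov}\ge h/4$. For a satisfiable formula, Lemma 3 gives

$$\mathrm{cov}\le m/q+he^{-q^{1/4}}=O(hq^{-1/(4\ell)}).$$

By Lemma 2, the gap between the two cases is $\Omega(q^{1/(4\ell)})=\Omega((\log N)^{1/(8\ell(\ell+1))})$.

Since $m=O(q^{\ell+1})=O(\sqrt{\log N})$, inequality (3) gives $\log n\le N^{\varepsilon+o(1)}$. Hence $\log\log n$ and $\log\log\frac1{\rho-1}$ are both at most $\log N$. With $c=1/(9\ell(\ell+1))$, either approximation algorithm would decide 3SAT with bounded error in time $2^{O(N^{\varepsilon_0})}$. □

### 4.3. Extension to tree metrics

In the version studied by Ma, Wang and Zhang [2], the output may be any tree metric $t\ge d$. We transfer our bounds by adding many equidistant points, as Cohen-Addad et al. [5] do for unrestricted fitting.

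**Corollary 13.** *Theorems 9 and 12 also hold for the closest non-contractive tree metric under additive distortion.*

*Proof.* Let $d$ be a metric from Lemma 2, and let $D=\max_ed_e\le n^5$. Add $4n^2D$ new points, each at distance $D$ from all other points. The result is a metric with the same set of distances. An optimal ultrametric for $d$ has no value above $D$, so it extends to the new points at no cost. Ultrametrics are tree metrics, so the new optimum is at most $\mathrm{OPT}(d)\le n^2D$.

Conversely, let $t$ be an optimal tree metric. For some new point $o$, the non-negative numbers $\eta_a=t_{oa}-D$, for $a\in V$, sum to at most $1/4$. The four-point condition on $o,a,b,c$ shows that $t_{ab}-\eta_a-\eta_b$ satisfies the ultrametric inequality on $V$. Rounding these values to the nearest integer preserves that inequality, and gives an ultrametric $u$ with $0\le u_e-d_e\le2(t_e-d_e)$. So the two optima are within a factor 2. □

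## 5. Open problems

The ratio in Theorem 9 falls short of the integrality gap in Theorem 5 by a factor $\log\log k$. The loss comes from the tests bought in Lemma 3. Can it be removed? Similarly, can the small exponent in Theorem 12 be raised to 1?

Our integrality gap holds for fixed $\rho$, whereas in both reductions $\rho$ tends to 1 as the formula grows. Is there a hardness ratio for each fixed $\rho$ that tends to infinity as $\rho\to1$? Or can an absolute constant ratio be reached in time $n^{f(\rho)}$, for some function $f$?
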